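# Understanding the Number of Anomaly Classes Needed to Avoid Downward Bias in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Training an anomaly detector on labeled anomalies can lower its recall on classes it has not seen. A natural remedy is to label more classes. We determine how many are needed when normal data are standard Gaussian in dimension $d\to\infty$, anomaly classes are mean shifts, the false positive rate is fixed, and training returns the population-optimal score. Suppose that every labeled class lies at distance at least $r$ from the normal class. For $r=o(d^{1/4})$, avoiding a loss of recall relative to the hypersphere detector takes $\exp((1+o(1))\Psi)$ classes, where $\Psi=\log d+r^2$ if $r^2\le\log d$, and $\Psi=(r+\sqrt{\log d})^2/2$ otherwise. For $r=\Omega(d^{1/4})$ it takes $\exp(\Theta(\sqrt d))$ classes. Below the threshold, every choice of classes and weights leaves a class that the hypersphere almost always detects and the supervised detector detects asymptotically no better than chance. Above it, a suitable choice makes the loss vanish on all classes simultaneously.

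## 1 Introduction

Ye, Chen and Zheng (2021) compare a supervised anomaly detector with a baseline trained on normal data alone. Their measure is the *relative scoring bias*, the difference in recall at a common false positive rate. They bound the number of samples needed to estimate it, and show experimentally that it is positive (*upward*) on some anomaly classes and strongly negative (*downward*) on others.

They also try a remedy: training on a weighted mixture of two anomaly classes. Under all three weightings they test, one unseen class still loses recall. They close by asking for detectors that keep upward bias and avoid downward bias, particularly when new anomalies can be collected or synthesized.

We determine how far this remedy can go in a Gaussian mean-shift model. The trainer chooses $K$ classes and their weights, receives unlimited data from each, and optimizes the training objective exactly. The only constraint is that each class lies at distance at least $r$ from the normal class. Table 1 gives the answer.

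| Minimum distance $r$ | Classes necessary and sufficient |
|---|---|
| $r\le\sqrt{\log d}$ | $d^{1+o(1)}e^{r^2}$ |
| $\sqrt{\log d}\le r=o(d^{1/4})$ | $\exp\big((\tfrac12+o(1))(r+\sqrt{\log d})^2\big)$ |
| $r=\Omega(d^{1/4})$ | $\exp(\Theta(\sqrt d))$ |

*Table 1: Number of labeled classes needed to keep downward bias below a small constant, in the model of Section 3.*

Our contributions, all within this model, are the following.

- We prove a lower bound for arbitrary class directions, weights and unequal distances. Below the threshold, supervision loses the baseline's entire advantage over guessing on some class.
- We give matching constructions, with a guarantee uniform over all test classes. For $r=o(d^{1/4})$, they also attain the largest possible upward bias on a prescribed admissible class whose distance tends to infinity and is $o(d^{1/4})$.
- We develop an anti-concentration argument for positive sums of exponentials of correlated Gaussians. It gives the exact exponent, including the change of regime at $r^2=\log d$.

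## 2 Related Work

**Bias in anomaly detection.** Ding, Pang and Shen (2022) design models to reduce bias towards seen anomalies. Ruff et al. (2020b) vary the number of auxiliary anomaly classes experimentally. Kalan and Kpotufe (2023) give minimax rates for transfer from a source to a target outlier distribution. Our obstruction persists with infinite data and concerns all test classes at once.

**Power enhancement.** In high dimension, a test can gain power against selected alternatives at no asymptotic cost (Fan, Liao and Yao, 2015; Kock and Preinerstorfer, 2019). Our upward-bias construction uses this idea. Those works start from the baseline test, whereas a supervised detector must first recover the baseline's power from its labeled classes.

**Approximation of the ball.** The closest result is due to De, Nadimpalli and Servedio (2023). Building on Nazarov (2003), they show that $\exp(\Theta(\sqrt d))$ halfspaces are necessary and sufficient to approximate a ball to small constant error in Gaussian measure. This corresponds to the limit $r\to\infty$ of our problem. We borrow their use of sensitivity to dilation and, for the last row of Table 1, their use of a random polytope. At finite $r$ the acceptance regions are smooth, so facet counting does not apply. We know of no earlier bound there beyond the elementary $K\ge d$.

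**Soft covering and anti-concentration.** Approximating a mixture with few components is the subject of channel resolvability (Han and Verdú, 1993). Yagli and Cuff (2019) find the exact total variation exponent for random codebooks over finite alphabets. Formally substituting the Gaussian channel and accuracy $d^{-1/2}$ into their formula predicts our $\Psi$. Our lower bound must cover every weighted codebook, and can use only one level set of its likelihood ratio.

Among our tools, Lemma 5 is a softmax analogue of Nazarov's inequality (see Chernozhukov, Chetverikov and Kato, 2017). Lemma 6 adapts Kane's (2011) idea that a polynomial is rarely much smaller than its derivatives.

## 3 Problem Formulation

Write $P_\theta=N(\theta,I_d)$. Normal data have law $P_0$, and anomaly class $\theta$ has law $P_\theta$. Fix a false positive rate $\beta\in(0,1)$. A score $s$ flags $x$ when $s(x)>\tau$, where $P_0(s>\tau)=\beta$. Its recall on class $\theta$ is $\mathrm{TPR}_\theta(s)=P_\theta(s>\tau)$.

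The baseline is the hypersphere score $s_0(x)=|x|^2$. It is the score of Deep SVDD (Ruff et al., 2018) with the identity feature map.

### 3.1 A Supervised Anomaly Detection Framework

A *$(K,r)$-design* consists of at most $K$ means $\mu_i$ with $|\mu_i|\ge r>0$, together with weights $w_i>0$. The training anomalies have law proportional to $\sum_iw_iP_{\mu_i}$. Up to a constant factor, their likelihood ratio with respect to $P_0$ is

$$S(x)=\sum_i p_i(x),\qquad p_i(x)=w_i\,e^{\mu_i\cdot x-|\mu_i|^2/2}.\tag{3.1}$$

By the Neyman–Pearson lemma, $S$ maximizes recall on the training mixture at rate $\beta$, which is the objective of Ye et al. Their four supervised models lead to the same detector, by a standard calculation.

**Proposition 1.** *Charge loss $s(x)$ on normal points. On anomalies, charge either $1/s(x)$, as in Deep SAD and SAE, or $-\log(1-e^{-s(x)})$, as in HSC and ABC. The minimizer of the unregularized population loss over all positive measurable scores is a strictly increasing function of $S$, almost everywhere.*

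*Proof.* For a constant $\lambda>0$, the pointwise objectives are $s+\lambda S/s$ and $s-\lambda S\log(1-e^{-s})$. Their minimizers are $\sqrt{\lambda S}$ and $\log(1+\lambda S)$. ∎

These losses come from Ruff et al. (2020a,b), Yamanaka et al. (2019) and Ye et al. We take $S$ as the supervised score throughout.

### 3.2 Scoring Bias

The relative scoring bias on class $\theta$ and the worst downward bias are

$$\xi(\theta)=\mathrm{TPR}_\theta(S)-\mathrm{TPR}_\theta(s_0),\qquad D=\sup_{\theta\in\mathbb R^d}\,(-\xi(\theta)).$$

A bound on $D$ also bounds the loss on every mixture of classes. Let $K^*(d,r,\varepsilon)$ be the least $K$ for which some $(K,r)$-design has $D\le\varepsilon$.

## 4 Finite Class Analysis for Relative Scoring Bias

### 4.1 Finite Class Guarantee

**Notations.** Limits are taken as $d\to\infty$ with $\beta$ fixed. The quantities $r$ and $K$ may depend on $d$. Put $L=\log d$ and

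$$\Psi=\begin{cases}L+r^2,&r\le\sqrt L,\\[2pt] \tfrac12(r+\sqrt L)^2,&r\ge\sqrt L.\end{cases}$$

In both cases $\max\{L,\tfrac12(r+\sqrt L)^2\}\le\Psi\le L+r^2$. We write $\varphi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and upper tail.

**Infinite class case.** Suppose the class means follow a rotation-invariant law not concentrated at zero. The likelihood ratio is then radial and is a positive mixture of functions $\cosh(\mu\cdot x)$. It therefore increases strictly with $|x|$, and $\xi\equiv0$.

**Finite class case.** Our main result is the lower bound.

**Theorem 2.** *Fix $\delta\in(0,1)$. Suppose $\log K\le(1-\delta)\Psi$ and $\log K=o(\sqrt d)$. For every sequence of $(K,r)$-designs there are classes $\theta=\theta_d$ with*

$$\mathrm{TPR}_\theta(s_0)\to1,\qquad \mathrm{TPR}_\theta(S)\le\beta+o(1).$$

*In particular, $\liminf D\ge1-\beta$.*

The proof is in Appendix A. The hypersphere detects dilations of the data by slightly more than $1+d^{-1/2}$. To do so too, $S$ must concentrate near its threshold. This forces the matrix $\sum_ip_iv_iv_i^\top$, with $v_i=\mu_i/|\mu_i|$, to be small. A small matrix forces the terms with unusually large $v_i\cdot x$ to carry their full Gaussian share of $S$. Each term is small and is rarely of this kind, so there must be many terms.

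**Theorem 3.** *Fix $\delta>0$. Suppose $\log K\ge(1+\delta)\Psi$ or $\log K/\sqrt d\to\infty$.*

*(i) There are $(K,r)$-designs with $D\to0$.*

*(ii) If $\mu=\mu_d$ satisfies $|\mu|\ge r$, $|\mu|\to\infty$ and $|\mu|=o(d^{1/4})$, these designs can be chosen to contain $\mu$ and to have $\xi(\mu)\to1-\beta$.*

The proof is in Appendix B. The limit in (ii) is the largest possible, since the baseline has recall at least $\beta$ on every class.

**Corollary 4.** *Fix $0<\varepsilon<1-\beta$. If $r=o(d^{1/4})$, then $\log K^*=(1+o(1))\Psi$. If $r=\Omega(d^{1/4})$, then $\log K^*=\Theta(\sqrt d)$.*

*Proof.* In the first case $\Psi=o(\sqrt d)$, so both theorems apply for every small $\delta$. In the second, $\Psi=\Omega(\sqrt d)$. Theorem 2 then excludes a subsequence with $\log K^*/\sqrt d\to0$, and Theorem 3 excludes one with $\log K^*/\sqrt d\to\infty$. ∎

### 4.2 Case Study

**Coordinate classes.** Consider the $2d$ equally weighted classes $\pm re_j$. Their first two moments agree with those of the uniform law on the sphere of radius $r$. For fixed $d$, their detector tends to the hypersphere as $r\to0$. Yet Theorem 2 gives $D\ge1-\beta-o(1)$ as soon as $r^2\ge c\log d$ for a fixed $c>0$.

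**Polynomial budgets.** With $K=d^a$ classes and fixed $a>1$, the critical distance is asymptotic to $\sqrt{(a-1)L}$ for $a\le2$, and to $(\sqrt{2a}-1)\sqrt L$ for $a\ge2$. No polynomial budget suffices when $r/\sqrt L\to\infty$.

## 5 Impact of the Labeled Classes on Anomaly Detection Performance

We interpret the results in the three scenarios of Ye et al. Their experiments use finite networks on real data, which our theorems do not model.

**Scenario 1: Labeled classes similar to normal data.** When $r^2=o(\log d)$, a suitable set of $d^{1+o(1)}$ classes removes downward bias. This matches the elementary bound $K\ge d$ in the exponent.

**Scenario 2: Labeled classes dissimilar to normal data.** The required number grows like $e^{r^2/2}$ and saturates at $\exp(\Theta(\sqrt d))$. Ye et al. observe little harm from a single dissimilar class. In our model, exact minimization of their losses cannot achieve this on all test classes. Such a guarantee would have to come from something else, such as the architecture or regularization.

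**Scenario 3: Mixed labeled classes.** Theorem 2 allows arbitrary weights and distances, with $r$ the smallest distance. Below the threshold, tuning the weights can change which class is harmed but cannot bring $D$ below $1-\beta-o(1)$.

**Summary.** For protecting unseen classes, labeled classes close to the normal data are exponentially more economical than distant ones. Counting mean-shift components is essential here. A synthetic law $N(0,(1+\sigma^2)I_d)$ is an infinite rotation-invariant mixture, and it reproduces the baseline exactly.

## 6 Conclusions and Future Work

For population-optimal scores in the Gaussian mean-shift model, we found the number of labeled classes needed to avoid downward bias. Its logarithm is determined asymptotically for $r=o(d^{1/4})$, and up to constants for $r=\Omega(d^{1/4})$. The constant in the latter range remains open. So does the case $\varepsilon\to0$, as do extensions to regularized networks and non-Gaussian features.

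## References

- T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6.
- A. Carbery, J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- V. Chernozhukov, D. Chetverikov, K. Kato (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
- A. De, S. Nadimpalli, R. Servedio (2023). Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.
- C. Ding, G. Pang, C. Shen (2022). Catching both gray and black swans: Open-set supervised anomaly detection. *CVPR*.
- J. Fan, Y. Liao, J. Yao (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83.
- T. S. Han, S. Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- M. Kalan, S. Kpotufe (2023). Tight rates in supervised outlier transfer learning. arXiv:2310.04686.
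- D. Kane (2011). A small PRG for polynomial threshold functions of Gaussians. *FOCS*.
- A. B. Kock, D. Preinerstorfer (2019). Power in high-dimensional testing problems. *Econometrica* 87.
- F. Nazarov (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*.
- L. Ruff et al. (2018). Deep one-class classification. *ICML*.
- L. Ruff et al. (2020a). Deep semi-supervised anomaly detection. *ICLR*.
- L. Ruff et al. (2020b). Rethinking assumptions in deep anomaly detection. arXiv:2006.00339.
- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
- S. Yagli, P. Cuff (2019). Exact exponent for soft covering. *IEEE Trans. Inf. Theory* 65.
- Y. Yamanaka et al. (2019). Autoencoding binary classifiers for supervised anomaly detection. *PRICAI*.
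- Z. Ye, Y. Chen, H. Zheng (2021). Understanding the effect of bias in deep anomaly detection. *IJCAI*.

## A Proof of Theorem 2

Here $X\sim N(0,I_d)$, and $C$ denotes an absolute constant. For a sum $S$ of the form (3.1) with at most $K$ terms, write

$$r_i=|\mu_i|,\quad v_i=\mu_i/r_i,\quad f=\log S,\quad \pi_i=p_i/S,\quad \bar r=\sum_i\pi_ir_i,$$

$$Y=\max_i|v_i\cdot X|,\qquad M=\sum_ip_iv_iv_i^\top,\qquad h^2=\|M\|_F^2=\sum_{i,j}p_ip_j(v_i\cdot v_j)^2.$$

### A.1 Three lemmas

**Lemma 5.** *For $u\in\mathbb R$ and $a>0$,*

$$\mathbb E\big[\bar r(X)\mathbf 1\{u\le f(X)\le u+a\}\big]\le(1+a)\sqrt{2\log 2K}.$$

*Proof.* Let $V=\sum_i\pi_iv_i$. Since $\nabla\pi_i=\pi_i(\mu_i-\nabla f)$, we have

$$\operatorname{div}V=\bar r-\nabla f\cdot V.$$

This is nonnegative, because $|\nabla f|\le\bar r$ and $|V|\le1$. Gaussian integration by parts gives $\mathbb E\operatorname{div}V=\mathbb E[X\cdot V]\le\mathbb EY$.

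Let $\psi(t)=\min\{(t-u)_+,a\}$. Level sets of the nonconstant analytic function $f$ are null, and integration by parts also gives

$$\mathbb E[\psi'(f)\nabla f\cdot V]=\mathbb E[\psi(f)(X\cdot V-\operatorname{div}V)]\le a\,\mathbb EY.$$

Hence $\mathbb E[\psi'(f)\bar r]\le(1+a)\mathbb EY$. Finally, $\mathbb EY\le\sqrt{2\log2K}$. ∎

**Lemma 6.** *Suppose $r\le r_i\le R$ for all $i$, with $R\ge1$. For $0<t\le1$,*

$$\mathbb P\big(|S(X)-1|\le t^6(r/R)^2h(X)\big)\le C\sqrt t.$$

*Proof.* We use the Carbery–Wright (2001) inequality: a nonzero polynomial $Q$ of degree at most two in Gaussian variables satisfies $\mathbb P(|Q|\le a\|Q\|_2)\le C\sqrt a$.

Put $s=t^2/R$. Write $X=X_0+sZ$, with $X_0\sim N(0,(1-s^2)I_d)$ and $Z\sim N(0,I_d)$ independent, and condition on $X_0$. With $\tilde p_i=p_i(X_0)e^{s^2r_i^2/2}$,

$$S(X)=\sum_i\tilde p_i\,e^{s\mu_i\cdot Z-s^2r_i^2/2}.$$

Its Hermite component of degree $k$ in $Z$ has squared norm $\frac{s^{2k}}{k!}\sum_{i,j}\tilde p_i\tilde p_j(\mu_i\cdot\mu_j)^k$.

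Set $B^2=\sum_{i,j}\tilde p_i\tilde p_j(\mu_i\cdot\mu_j)^2>0$, and let $Q$ be the part of $S-1$ of degree at most two. Then $\|Q\|_2^2\ge s^4B^2/2$. Since the $\tilde p_i$ are positive and $|\mu_i\cdot\mu_j|\le R^2$,

$$\|S-1-Q\|_2^2\le s^4B^2\sum_{k\ge3}\frac{(sR)^{2(k-2)}}{k!}\le t^4s^4B^2.$$

The Carbery–Wright and Chebyshev inequalities give

$$\mathbb P(|S-1|\le ts^2B)\le\mathbb P(|Q|\le2ts^2B)+t^2\le C\sqrt t.$$

Also,

$$\mathbb E[h(X)^2\mid X_0]=\sum_{i,j}\tilde p_i\tilde p_j\,e^{s^2\mu_i\cdot\mu_j}(v_i\cdot v_j)^2\le eB^2/r^4.$$

So $B\ge tr^2h(X)$ except with probability $et^2$. Outside these two exceptional events, $|S-1|>t^2s^2r^2h=t^6(r/R)^2h$. ∎

**Lemma 7.** *Suppose $r\le r_i\le R$ for all $i$, and $\mathbb P(S\ge\frac12,\ h\le\eta)\ge c>0$. There is a bounded Lipschitz function $g:\mathbb R\to[0,\infty)$ with*

$$\int g^2\varphi\ge \frac c2,\qquad\int (g')^2\varphi\le32\eta R^2,\tag{A.1}$$

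*such that, for every $u\ge-r$,*

$$K\ge\frac{e^{(r+u)^2/2}}{4\eta^2}\Big(\int_u^\infty g^2\varphi\Big)^2.\tag{A.2}$$

*Proof.* The function $h^2$ is a nonnegative combination of exponentials with frequencies $\mu_i+\mu_j$. Hence $|\nabla h|\le Rh$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Set $\zeta=\chi(h/\eta)$. Then $|\nabla\zeta|\le4R$, and both $\zeta$ and $\nabla\zeta$ vanish where $h>2\eta$.

Let $X_i^\perp$ be the projection of $X$ onto $v_i^\perp$, and define

$$g(t)^2=\sum_iw_i\,\mathbb E\,\zeta(\mu_i+tv_i+X_i^\perp)^2.$$

Multiplying the standard Gaussian measure by $p_i$ gives $w_iP_{\mu_i}$. Thus, for Borel sets $J$,

$$\int_Jg^2\varphi=\mathbb E\sum_i\zeta^2p_i\,\mathbf 1\{v_i\cdot X-r_i\in J\}.\tag{A.3}$$

Taking $J=\mathbb R$ gives the first bound in (A.1).

The function $g$ is the $L^2$ norm of a bounded Lipschitz family of functions. It is therefore bounded and Lipschitz, and for almost every $t$,

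$$g'(t)^2\le\sum_iw_i\,\mathbb E\big[(v_i\cdot\nabla\zeta)^2(\mu_i+tv_i+X_i^\perp)\big].$$

The same change of measure and $\|M\|_{\rm op}\le h$ yield

$$\int(g')^2\varphi\le\mathbb E[\nabla\zeta^\top M\nabla\zeta]\le2\eta\cdot16R^2.$$

Finally, apply Cauchy–Schwarz to (A.3) with $J=[u,\infty)$. Since $\sum_ip_i^2\le h^2$,

$$\Big(\int_u^\infty g^2\varphi\Big)^2\le\mathbb E\Big[\zeta^4\sum_ip_i^2\Big]\sum_i\bar\Phi(r_i+u)\le4\eta^2Ke^{-(r+u)^2/2}.\qquad∎$$

### A.2 The score cannot concentrate at its threshold

Let $K$ now be the actual number of classes, and put $\ell=\log K$. If $K<d$, take a very long $\theta$ orthogonal to every $\mu_i$. Then $\mathrm{TPR}_\theta(S)=\beta$, while the baseline's recall is as close to $1$ as we wish.

We may therefore assume $\ell\ge L$. The inequality $\ell\le(1-\delta)(L+r^2)$ then gives

$$r^2\ge\delta\ell.\tag{A.4}$$

Rescale the weights so that the threshold of $S$ is $1$. Define

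$$\omega=\min\{L,(\sqrt d/\ell)^{1/20}\},\quad A=\frac{\omega^2\ell}{\sqrt d},\quad\Lambda=\log\frac1A,\quad R=\omega\Lambda\sqrt\ell.$$

Since $\ell=o(\sqrt d)$, we have $\omega\to\infty$, $\Lambda\to\infty$, $\Lambda\le L$ and $\omega^{10}\Lambda^4A\to0$. We claim that

$$\mathbb P(|f(X)|\le A)\to0.\tag{A.5}$$

Suppose instead that this probability is at least $2c>0$ along a subsequence.

**Removing distant classes.** Split $S=S_1+S_2$, where $S_2$ contains the terms with $r_i>R$. If $S_2$ is nonempty, Lemma 5 applied to it gives

$$\mathbb P(A\le S_2\le e)\le\frac{(2+\Lambda)\sqrt{2\log2K}}R=O(1/\omega).$$

On $\{|f|\le A\}$ we have $S_2\le e$ and $|S-1|\le2A$. Hence $\mathbb P(|S_1-1|\le3A)\ge2c-o(1)$. In particular, $S_1$ is nonempty and $r\le R$.

Apply Lemma 6 to $S_1$ with $t=1/\omega$. For large $d$, it shows that $S_1$ satisfies the hypothesis of Lemma 7 with

$$\eta=3A\omega^6R^2/r^2.$$

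Let $g$ be the resulting function. Put $F=32\eta R^2$ and $\epsilon=\delta/4$. By (A.4), $R^2/r^2\le\omega^2\Lambda^2/\delta$, so $\eta\to0$ and $F=o(r^2)$. Pass to a subsequence in one of the following cases.

**Case $r\le L$.** Now $\ell$, $\omega$, $\Lambda$ and $R$ are bounded by powers of $L$. Both $\eta$ and $F$ are therefore at most $d^{-1/2+o(1)}$.

Let $\bar g=\int g\varphi$. The Gaussian Poincaré inequality gives $\int(g-\bar g)^2\varphi\le F$. Thus $\bar g^2\ge c/2-o(1)$, and some $t_0\in[0,1]$ has $g(t_0)=\bar g+o(1)$.

Put $u_*=\min\{r,\sqrt L\}$ and $u=(1-\epsilon)u_*$. For $0\le t\le u+1$, Cauchy–Schwarz gives

$$|g(t)-g(t_0)|^2\le F\int_0^{u+1}\frac1\varphi\le d^{-1/2+(1-\epsilon)^2/2+o(1)}\to0.$$

Consequently $\int_u^\infty g^2\varphi\ge(c/4)\varphi(u+1)$, and (A.2) yields

$$\ell\ge G(u)-o(L),\qquad G(u)=L+\tfrac12(r+u)^2-u^2.$$

We have $G(u_*)=\Psi$, $G'\le r$ on $[0,u_*]$, and $ru_*\le\Psi$. Hence $\ell\ge(1-\epsilon-o(1))\Psi$, a contradiction.

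**Case $r>L$.** Here $\Psi=(1+o(1))r^2/2$. Put $m=\int g^2\varphi\ge c/2$. Integration by parts gives

$$\int t^2g^2\varphi=m+2\int tgg'\varphi\le m+\tfrac12\int t^2g^2\varphi+2F.$$

It follows that, for large $d$,

$$\int_{-\infty}^{-\epsilon r}g^2\varphi\le\frac{2m+4F}{\epsilon^2r^2}\le\frac m2.$$

Taking $u=-\epsilon r$ in (A.2) gives $\ell\ge(1-\epsilon)^2r^2/2-O(1)$, again a contradiction. This proves (A.5).

### A.3 Finding a harmed class

Draw $\theta\sim N(0,\sigma^2I_d)$ with $\sigma^2=\omega/\sqrt d$. An anomaly from this random class has the law of $s_1X$, where $s_1=\sqrt{1+\sigma^2}$.

We have $|s_1X|^2=d+\omega\sqrt d+O_{\mathbb P}(\sqrt d)$, while the baseline threshold is $d+O(\sqrt d)$. Hence $\mathbb E_\theta\mathrm{TPR}_\theta(s_0)\to1$.

Let $\psi$ equal $0$ below $-A$ and $1$ above $0$, and be linear in between. By (A.5), $\mathbb E\psi(f(X))\le\beta+o(1)$. The event $Y\le2\sqrt\ell$ has probability at least $1-2/K$, and on it

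$$\frac{\partial}{\partial s}f(sX)\le2\sqrt\ell\;\bar r(sX).$$

Applying Lemma 5 to $x\mapsto S(sx)$ for each $s\in[1,s_1]$, we obtain

$$\begin{aligned}\mathbb E\psi(f(s_1X))-\mathbb E\psi(f(X))&\le\frac2K+2\sqrt\ell\int_1^{s_1}\mathbb E\big[\psi'(f(sX))\,\bar r(sX)\big]\,ds\\&\le\frac2K+\frac{C\sigma^2\ell}A=\frac2K+\frac C\omega.\end{aligned}$$

Thus $\mathbb E_\theta\mathrm{TPR}_\theta(S)\le\beta+o(1)$.

By Markov's inequality, the baseline has recall $1-o(1)$ on a set of classes of probability $1-o(1)$. Some class in that set has supervised recall at most $\beta+o(1)$. ∎

## B Proof of Theorem 3

### B.1 Reduction to an approximation of the baseline

Put $T=(|x|^2-d)/\sqrt{2d}$, $z=\Phi^{-1}(1-\beta)$ and $\Theta_\lambda=\{\theta:|\theta|^2\le\lambda\sqrt d\}$.

We construct designs made of pairs $\pm\mu_i$, with equal weights within each pair. For each we give a strictly increasing function $U$ of $S$ such that, for all fixed $\lambda,\epsilon>0$,

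$$P_0(|U-T|>\epsilon)\to0,\qquad\sup_{\theta\in\Theta_\lambda}P_\theta(U<T-\epsilon)\to0.\tag{B.1}$$

When $r=o(d^{1/4})$, we can take $U$ affine in $S$. We first show that this suffices.

**Part (i).** Uniformly on $\Theta_\lambda$, the law of $T-|\theta|^2/\sqrt{2d}$ under $P_\theta$ tends to $N(0,1)$. The thresholds of $T$ and $U$ therefore both tend to $z$. For any sequence $z_d\to z$, (B.1) gives

$$P_\theta(U\le z_d)\le\Phi\big(z-|\theta|^2/\sqrt{2d}\big)+o(1)=1-\mathrm{TPR}_\theta(s_0)+o(1),$$

uniformly on $\Theta_\lambda$.

Anderson's (1955) theorem says that $P_{s\theta}(\mathcal C)$ is nonincreasing in $s\ge0$ for every symmetric convex set $\mathcal C$. Sublevel sets of $U$ are symmetric and convex. So outside $\Theta_\lambda$ we have $P_\theta(U\le z_d)\le\Phi(z-\lambda/\sqrt2)+o(1)$. Letting $\lambda\to\infty$ after $d\to\infty$ proves $D\to0$.

**Part (ii).** Here $r=o(d^{1/4})$, so take $U$ affine in $S$. Adding $\mu$ with a suitable weight makes the score equivalent to $U+p$, where $p(x)=e^{\mu\cdot x-|\mu|^2/2}$.

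Under $P_0$, $p\to0$ in probability, so the new threshold $z_d$ tends to $z$. The new acceptance region lies inside $\{U\le z_d\}$, and the preceding argument gives $D\to0$.

Under $P_\mu$, $p\to\infty$ in probability. Anderson's theorem gives $P_\mu(U\le-a)\le\Phi(-a)+o(1)$ for each fixed $a$. The new recall on $\mu$ therefore tends to $1$. The baseline's recall tends to $\beta$, because $|\mu|^2=o(\sqrt d)$.

**The three constructions.** By passing to subsequences, it suffices to treat three cases. Sections B.2 and B.3 assume $\log K\ge(1+\delta)\Psi$ and $r\le d^{1/3}$, which covers part (ii). Otherwise $\log K/\sqrt d\to\infty$, and Section B.4 applies.

In the first two cases we decrease $\delta$. This lets us assume $\delta\le1$, replace $r$ by $\max\{r,1\}$, and use

$$n=\lfloor e^{(1+\delta)\Psi}/2\rfloor$$

pairs with room for one more class.

### B.2 Nearby classes: $1\le r\le L$

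Here $\log n=O(L^2)$ and $n\ge d^{1+\delta}/3$. The notation $\tilde O$ hides powers of $L$ and constants depending on $\delta,\lambda$.

**Directions.** There are unit vectors $v_1,\dots,v_n$ such that, with $G=(d/n)\sum_iv_iv_i^\top$,

$$\begin{gathered}\kappa:=\max_{i\ne j}|v_i\cdot v_j|=\tilde O(d^{-1/2}),\qquad\|G-I_d\|_{\rm op}=o(1),\\ \Big\|\sum_{i\in J}v_iv_i^\top\Big\|_{\rm op}\le C\Big(1+\frac{|J|\log n}d\Big)\quad\text{for all }J\subseteq\{1,\dots,n\}.\end{gathered}\tag{B.2}$$

Independent uniform vectors have these properties with high probability. The first follows from $\mathbb P(|v_i\cdot v_j|>a)\le2e^{-da^2/2}$.

For the others, use Theorem 5.39 of Vershynin (2012). For a matrix with $N$ independent rows $\sqrt d\,v_i$, it places all singular values within $C\sqrt d+a$ of $\sqrt N$, with probability at least $1-2e^{-ca^2}$. Take $a=\sqrt d$ for the second property. For the third, take $a=C'\sqrt{|J|\log n}$ and a union bound over $J$.

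Use the classes $\pm rv_i$ with equal weights. Then

$$S=\frac1n\sum_ic(y_i),\qquad y_i=v_i\cdot x,\qquad c(y)=e^{-r^2/2}\cosh(ry).$$

**Truncation.** Let $t=\sqrt{2\log n}$ and $\tilde c(y)=c(y)\mathbf 1\{|y|\le t\}$. For large $d$,

$$t^2\ge(2+\delta)\Psi,\qquad(t-r)^2\ge(1+\delta/2)L.\tag{B.3}$$

Let $Z\sim N(0,1)$, and let $H_k$ be the monic Hermite polynomials. Decompose $\tilde c=Q+\Delta$, where

$$Q(y)=b_0+\tfrac12b_2(y^2-1),\qquad b_k=\mathbb E[\tilde c(Z)H_k(Z)].$$

Then $0\le b_0\le1$ and $b_2=\mathbb E[H_2(r+Z)\mathbf 1\{|r+Z|\le t\}]=r^2+o(1)\ge\frac12$.

Put $a_0=L^{-3}$. For $|a|\le a_0$ and $|y|\le t$, we have $\varphi(y-a)\le e\,\varphi(y)$. Hence

$$\frac1n\,\mathbb E\,\tilde c(a+Z)^2\le2e^{1+r^2-t^2/2}\,\Phi(t-2r)=O(d^{-1-\delta/2}).\tag{B.4}$$

The last step uses (B.3) as follows.

- If $t\le2r$, the middle expression is $O(e^{-(t-r)^2})$.
- If $t>2r$ and $r\le\sqrt L$, then $t^2/2-r^2\ge(1+\delta/2)L$.
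- If $t>2r$ and $r>\sqrt L$, then $t^2/2-r^2\ge t^2/4\ge(1+\delta/2)L$.

**Correlations of the remainder.** The function $m(a)=\mathbb E\Delta(a+Z)$ is even and has $m(0)=m''(0)=0$. Its derivatives are $m^{(k)}(a)=\mathbb E[\Delta(a+Z)H_k(Z)]$.

Put $\rho^2=1+r^2$. The binomial formula for Hermite polynomials gives

$$\mathbb EH_k(r+Z)^2=\sum_j\binom kj^2j!\,r^{2(k-j)}\le k!\rho^{2k}.$$

For $k\ge3$ and $|a|\le a_0$, it follows that

$$|m^{(k)}(a)|\le\mathbb E\big[c(a+Z)|H_k(Z)|\big]=\cosh(ra)\,\mathbb E|H_k(r+Z)|\le2\sqrt{k!}\,\rho^k.$$

Taylor's theorem now gives $|m^{(k)}(a)|\le C\rho^4|a|^{4-k}$ for $0\le k\le3$.

Fix $\theta\in\Theta_\lambda$, and write $\mathbb E_\theta$ for expectation under $P_\theta$. Put $a_i=v_i\cdot\theta$ and $J=\{i:|a_i|>a_0\}$. For distinct $i,j\notin J$, Mehler's formula and $\kappa\rho^2\to0$ give

$$|\mathbb E_\theta\Delta(y_i)\Delta(y_j)|=\Big|\sum_{k\ge0}\frac{(v_i\cdot v_j)^k}{k!}m^{(k)}(a_i)m^{(k)}(a_j)\Big|\le C\rho^8(a_i^4a_j^4+\kappa^4).$$

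By (B.2), $n^{-1}\sum_ia_i^2\le2\lambda/\sqrt d$. Bound the diagonal terms using (B.4) and $\mathbb EQ(a+Z)^2=\tilde O(1)$. Since $\rho^8a_0^4=O(L^{-4})$, we get

$$\mathbb E_\theta\Big(\frac1n\sum_{i\notin J}\Delta(y_i)\Big)^2\le o(1/d)+C\rho^8\Big(\frac{4\lambda^2a_0^4}d+\kappa^4\Big)=o(1/d).\tag{B.5}$$

**Directions aligned with $\theta$.** The bound on $\sum_ia_i^2$ gives $|J|=\tilde O(n/\sqrt d)$. The third property in (B.2) then gives $\sum_{i\in J}a_i^2=\tilde O(\sqrt d+n/d)$. For $i\in J$ we have $\mathbb E_\theta|Q(y_i)|=\tilde O(a_i^2)$, so

$$\frac1n\sum_{i\in J}\mathbb E_\theta|Q(y_i)|=\tilde O(d^{-1/2-\delta}+d^{-1})=o(d^{-1/2}).\tag{B.6}$$

**The quadratic part.** Since $\operatorname{tr}G=d$, the variable $x^\top(G-I_d)x$ has mean $o(\sqrt d)$ and variance $o(d)$ under $P_\theta$. Therefore

$$\frac1n\sum_iQ(y_i)=b_0+\frac{b_2}{2d}(x^\top Gx-d)=b_0+\frac{b_2}{\sqrt{2d}}\big(T+o_{\mathbb P}(1)\big).\tag{B.7}$$

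All these estimates are uniform on $\Theta_\lambda$. Set $U=\sqrt{2d}\,(S-b_0)/b_2$. Because $c\ge\tilde c\ge0$,

$$S\ge\frac1n\sum_iQ(y_i)-\frac1n\sum_{i\in J}Q(y_i)+\frac1n\sum_{i\notin J}\Delta(y_i).$$

Equations (B.5)–(B.7) prove the second part of (B.1). For $\theta=0$, the set $J$ is empty and equality holds except with probability $2n\bar\Phi(t)\to0$. This proves the first part.

### B.3 Intermediate classes: $L<r\le d^{1/3}$

Put $\epsilon_0=\delta/10$ and $b=(1+\epsilon_0)r$. Draw $\mu_1,\dots,\mu_n$ independently from $N(0,b^2I_d/d)$. Since $\log n=o(d)$, all have norm at least $r$ with probability tending to one. Weight the pairs $\pm\mu_i$ so that

$$S(x)=\frac{e^{-b^2/2}}n\sum_i\cosh(\mu_i\cdot x).$$

Its mean over the design is $\bar S(x)=\exp(b^2T/\sqrt{2d})$.

Fix $x$ in the shell $\mathcal A=\{\,||x|^2-d|\le d^{3/4}\}$, and put $s=b|x|/\sqrt d=(1+o(1))b$. The ratio $S/\bar S$ is an average of $n$ independent copies of $e^{-s^2/2}\cosh(sZ)$.

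Set each copy to zero when $|Z|>(1+\epsilon_0)s$. The truncated variable has mean at least $1-2e^{-\epsilon_0^2s^2/2}\ge1-1/(2d)$. It is bounded by

$$B=e^{(1+2\epsilon_0)s^2/2}\le e^{(1+\delta/2)r^2/2}.$$

As $n/B\ge e^{\delta L^2/4}/3$, the lower-tail Chernoff bound gives

$$\mathbb P(S/\bar S<1-1/d)\le\exp\big(-n/(8d^2B)\big)\le e^{-d}.$$

Since $S/\bar S$ has mean one, it also follows that $\mathbb E|S/\bar S-1|=2\,\mathbb E(1-S/\bar S)_+\le4/d$.

Let $\mathcal B=\{x\in\mathcal A:S/\bar S<1-1/d\}$. By Fubini's theorem and Markov's inequality, some design with all distances at least $r$ satisfies

$$P_0(\mathcal B)\le4e^{-d},\qquad\int_{\mathcal A}|S/\bar S-1|\,dP_0\le16/d.$$

Uniformly on $\Theta_\lambda$, we have $P_\theta(\mathcal A)\to1$. By Cauchy–Schwarz, we also have $P_\theta(\mathcal B)\le(e^{|\theta|^2}P_0(\mathcal B))^{1/2}\to0$. Thus $U=(\sqrt{2d}/b^2)\log S$ satisfies (B.1).

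If $r=o(d^{1/4})$, the affine statistic $(\sqrt{2d}/b^2)(S-1)$ also satisfies (B.1). It is at least $U$ everywhere and equals $U+o_{\mathbb P}(1)$ under $P_0$.

### B.4 Arbitrary distances when $\log K/\sqrt d\to\infty$

We use a random polytope, as in Nazarov (2003) and De et al. (2023), and prove the required uniformity in $\theta$.

Let $n=\lfloor K/2\rfloor$, and draw $g_1,\dots,g_n$ independently from $N(0,I_d)$. Put $N(x)=\max_i|g_i\cdot x|$. Define $t$ by $2n\bar\Phi(t)=1$, so that $t^2/\sqrt d\to\infty$.

Fix $\epsilon,\lambda>0$, and put $t_\pm=t(1\pm\epsilon/\sqrt d)$ and $p_\pm=2\bar\Phi(t_\pm)$. The inequality $\bar\Phi(u+a)\le e^{-ua}\bar\Phi(u)$, valid for $u,a\ge0$, gives $np_+\to0$ and $np_-\to\infty$. In particular, $P_0(N(x)>t_+|x|)$ tends to zero in mean over the design.

Next consider $\mathcal B=\{x:N(x)\le t_-|x|\}$, and put $k=d^2$. Call a tuple $x_1,\dots,x_k$ *separated* if all its pairwise cosines have absolute value at most $\frac12$.

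For a separated tuple, each event $\{|g_1\cdot x_j|>t_-|x_j|\}$ has probability $p_-$. Two of them occur together with probability at most $4e^{-2t_-^2/3}\le p_-/k$. Indeed, the sum or difference of the two normalized projections must then exceed $2t_-$ in absolute value, and each has variance at most $3$. The union of the events thus has probability at least $kp_-/2$. Hence the whole tuple lies in $\mathcal B$ with probability at most $e^{-nkp_-/2}$ over the design.

Fix $\theta\in\Theta_\lambda$. By Gaussian concentration, two independent draws from $P_\theta$ have absolute cosine above $\frac12$ with probability at most $Ce^{-cd}$. If $P_\theta(\mathcal B)\ge\epsilon$, then $k$ independent draws form a separated tuple in $\mathcal B$ with probability at least

$$\epsilon^k\big(1-Ck^2e^{-cd}/\epsilon^2\big)\ge\epsilon^k/2.$$

Markov's inequality over the design now gives

$$\mathbb P\big(P_\theta(\mathcal B)\ge\epsilon\big)\le2\epsilon^{-k}e^{-nkp_-/2}\le2e^{-d^2}.$$

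The map $\theta\mapsto P_\theta(\mathcal B)$ is $1$-Lipschitz, and $\Theta_\lambda$ has an $\epsilon$-net of size $e^{O(dL)}$. So $\sup_{\Theta_\lambda}P_\theta(\mathcal B)\le2\epsilon$ with probability tending to one.

Uniformly on $\Theta_\lambda$, we have $\sqrt2(|x|-\sqrt d)=T+o_{\mathbb P}(1)$. Letting $\epsilon\to0$ and $\lambda\to\infty$ sufficiently slowly, we obtain deterministic vectors $g_i$ for which $\sqrt2\,(N/t-\sqrt d)$ satisfies (B.1).

Finally, use the classes $\pm bg_i$, weighted so that $S=\sum_i\cosh(bg_i\cdot x)$. Then $|b^{-1}\log S-N|\le b^{-1}\log2n$ everywhere. Choose $b$ so large that this error is at most $1/d$ and every class has distance at least $r$. The statistic

$$U=\sqrt2\Big(\frac{\log S}{bt}-\sqrt d\Big)$$

satisfies (B.1), which completes the proof. ∎
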